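# Safe Dynamics Learning with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration guarantees for safe dynamics learning assume that the agent keeps all its measurements, whereas deployed controllers keep a bounded amount of data. We ask what forgetting costs. We consider reset-free learning with horizon $H$ and tolerance $\epsilon$, where the unknown part of the dynamics is a Matérn-$\nu$ function of $d$ variables. There is a sharp memory threshold at $\epsilon^{-\kappa}$ bits, with $\kappa=2d/(2\nu+d)$. With a logarithmic factor more memory, a deterministic learner safely finds a near-optimal policy in time $O(\epsilon^{-\kappa-d})$. With $\epsilon^{-\mu}$ bits, for any $0<\mu<\kappa$, the task remains solvable, but the optimal worst-case time is $\epsilon^{-\Theta(H)}$. The lower bound holds for every randomized learner, in fixed dimension and for non-expansive dynamics. A learner that may violate constraints and reset needs only logarithmic memory and time $\epsilon^{-O(\log H)}$.

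## 1 Introduction

An agent that learns its dynamics without resets can only try an unfamiliar action if it knows how to get there and back safely. Each new measurement therefore relies on many old ones, taken at other places. An agent that has discarded the old measurements must take them again, and doing so safely relies on still older ones. This paper determines how expensive that regress can be.

**Related work.** Prajapat et al. (2025) introduced maximum safe dynamics learning. Their algorithm SageDynX competes with the *connected policy set*: the safe policies that can be deformed into a known safe policy without leaving the safe class. It keeps all data and intersects all past confidence sets. Their lower bound uses horizon two and inactive constraints, so it captures neither the horizon nor safety. Related episodic guarantees also use growing data sets (As et al., 2025; Wendl et al., 2026; Vignola et al., 2026).

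Practical Gaussian process controllers bound the data they store (Kabzan et al., 2019). For tracking with feedback-linearizable systems, one data point can suffice (Umlauft and Hirche, 2020). To our knowledge, no time–memory lower bound was known for safe dynamics learning. Appendix A credits the techniques we build on.

**Contributions.**

- We show that logarithmic memory suffices to compete safely with the connected policy set, in time $\epsilon^{-O(H)}$ (Theorem 1).
- We remove the horizon from the exponent using $O(\epsilon^{-\kappa}\log(1/\epsilon))$ bits. The same learner competes with a larger, *spliced* set of policies (Theorem 2).
- Our main result is that $\epsilon^{-\mu}$ bits force time $\epsilon^{-(\kappa-\mu)(H-2)+o(1)}$. For the spliced set, they force time exponential in a power of $1/\epsilon$ (Theorem 3 and Corollary 1). This covers every dictionary rule, sparse approximation and parametric model of that size.
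- We show that an unsafe learner with resets avoids this lower bound (Theorem 4).

*Notation:* Norms, balls $\mathcal B_t$ and Lipschitz constants use the infinity norm. We write $S\ominus\mathcal B_t=\{x:x+\mathcal B_t\subseteq S\}$ and $[n]=\{1,\dots,n\}$. Logarithms are binary. Rates in $\epsilon$ refer to $\epsilon\to0$ with all other parameters fixed. Constants hidden in an exponent do not depend on $H$.

## 2 Problem setup

Consider the system
$$x(k+1)=f^\star(x(k),u(k))+\eta(k),\qquad \|\eta(k)\|\le\tilde\eta .$$
The constraints are $x(k)\in\mathcal X\subseteq[-1,1]^{n_x}$ and $u(k)\in\mathcal U\subseteq[-1,1]^{n_u}$. These sets and a safe set $\mathbb X\subseteq\mathcal X$ are compact and known. The reward $r$ is known, 1-Lipschitz and takes values in $[0,1]$. Fix $\epsilon\in(0,1/2)$.

A *plan* is a tuple $a=(x_0,u_0,\dots,u_{H-1})\in\mathbb X\times\mathcal U^H$. Its *nominal trajectory* satisfies $x_{h+1}=f^\star(x_h,u_h)$, and its value is $J(a)=\sum_{h<H}r(x_h,u_h)$. A trajectory has *margin* $t$ if
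$$x_h\in\mathcal X\ominus\mathcal B_t,\quad u_h\in\mathcal U\ominus\mathcal B_t\quad(h<H),\qquad x_H\in\mathbb X\ominus\mathcal B_t .$$
A plan is *$\epsilon$-safe* if its nominal trajectory has margin $\epsilon$.

### 2.1 Dynamics model

**Assumption 1 (Regularity).** A map $f_0$, a projection $P$ onto $d$ coordinates of $(x,u)$, and constants $\nu>1$, $B>0$, $L\ge1$ are known. The dynamics belong to the class $\mathcal F$ of $L$-Lipschitz maps $f_0+g\circ P$ for which each component of $g$ has norm at most $B$ in the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$.

We call the points $P(x_h,u_h)$, $h<H$, the *features* of a trajectory. Define
$$s=\nu+\frac d2,\qquad \kappa=\frac ds,\qquad \Lambda=\sum_{i=0}^HL^i,\qquad \Gamma=10L\Lambda,\qquad \alpha=\frac{\epsilon}{\Gamma^4}.$$

We use two known facts. The RKHS is the Sobolev space $W^{s,2}(\mathbb R^d)$ with an equivalent norm (Kanagawa et al., 2018). On a cube, its unit ball has uniform $\alpha$-nets of log-cardinality $O(\alpha^{-d/s})$ (Birman and Solomjak, 1967). Hence $\mathcal F$ has a uniform $\alpha$-net $\mathcal N\subseteq\mathcal F$ on $[-1,1]^{n_x+n_u}$ with $\log|\mathcal N|=O(\alpha^{-\kappa})$.

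**Assumption 2 (Safe set).** We have $x(0)\in\mathbb X$ and $\tilde\eta\le\alpha$, and an $\epsilon$-safe *seed* plan $a_0$ is known. For every target in $\mathbb X$, a known feedback steers any state of $\mathbb X$ to within $\alpha$ of the target in $\Delta H$ steps, while satisfying the constraints.

This plays the role of the safe-set assumptions of Prajapat et al. (2025), who likewise require the noise bound to be a small multiple of $\epsilon$. To *execute* a plan is to steer to $x_0$ and then apply its inputs. The trajectory and reward of an execution refer to its last $H$ steps.

**Assumption 3 (Repeatability).** The noise is i.i.d. Given the history before steering begins, the law of the state reached by steering depends only on the target.

Exact steering satisfies the second condition. Among our upper bounds, only Theorem 1 uses Assumption 3.

### 2.2 Bounded memory and objective

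An *$M$-bit learner* holds a word $\sigma(k)\in\{0,1\}^M$, initially zero. It draws $(u(k),\sigma(k+1))$ from a distribution determined by $(k,x(k),\sigma(k))$ and the known problem data. As is standard (e.g., Blanchard, 2024), computation within a step is unrestricted.

We consider two benchmarks.

- The *connected set* $\mathcal A_{\rm c}$ is the path component of $a_0$ among the $\epsilon$-safe plans.
- The *spliced set* $\mathcal A_{\rm s}$ contains $a$ if, for every $t>0$, there are $\epsilon$-safe plans $a_0,a_1,\dots,a_j=a$ such that each nominal feature of $a_i$, $i\ge1$, is within $t$ of a nominal feature of some earlier plan.

By continuity, $\mathcal A_{\rm c}\subseteq\mathcal A_{\rm s}$.

> **Objective 1 (Safe reward maximization over $\mathcal A$ in time $T$).** The learner satisfies the constraints at all times. By time $T$, it completes an execution of a plan that it then repeats forever. Each of these executions collects reward at least $\sup_{a\in\mathcal A}J(a)-H\epsilon$.

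**Remark 1.** From a fixed initial state, noise-free rollouts turn a continuous path of $\epsilon$-safe feedback policies into a continuous path of $\epsilon$-safe plans. For Lipschitz policies, values change by $O(\tilde\eta)$. Thus $\mathcal A_{\rm c}$ is the counterpart of the connected policy set. Prajapat et al. (2025) anchor that set at the learner's current pessimistic set. We anchor it at the seed, so that it does not depend on the learner.

## 3 Safe exploration with logarithmic memory

**Main idea.** A plan that has been executed with some margin certifies its neighbors. The agent can therefore walk randomly through the connected set, remembering only its position and the best plan so far.

Choose $\alpha$-nets $\mathcal G_{\mathbb X}\subseteq\mathbb X$ and $\mathcal G_{\mathcal U}\subseteq\mathcal U$ with one point per occupied grid cell of side $\alpha$. Then $\mathcal G=\mathcal G_{\mathbb X}\times\mathcal G_{\mathcal U}^H$ has size $V\le(3/\alpha)^{n_x+Hn_u}$. Let $\bar a_0\in\mathcal G$ be within $\alpha$ of $a_0$. An execution *passes* if it has margin $\epsilon/2$. Its *score* is its reward, with each term rounded to a multiple of $\alpha$.

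**Algorithm 1 (Safe random walk).**

1. Execute $\bar a_0$.
2. Perform $\lceil\log(1/\delta)\rceil$ walks of $2V^3$ rounds, each starting at $a=\bar a_0$.
3. In each round, draw $b\in\mathcal G$ uniformly. If $\|a-b\|\le3\alpha$, execute $b$, and set $a\leftarrow b$ if it passes.
4. Repeat forever the plan with the highest score in a passing execution.

**Theorem 1.** Let Assumptions 1–3 hold and $\delta\in(0,1)$. Algorithm 1 never violates a constraint and uses $O(\log V+\log(H/\alpha)+\log(H+\Delta H)+\log\log(4/\delta))$ bits. With probability at least $1-\delta$, it achieves Objective 1 over $\mathcal A_{\rm c}$ in time
$$(H+\Delta H)\big(2V^3\lceil\log(1/\delta)\rceil+2\big)=\epsilon^{-O(H)}.$$

**Proof sketch.** The walk is reversible, and every plan in $\mathcal A_{\rm c}$ is approximated by the endpoint of a path of plans that always pass. A commute-time bound applies. Appendix B gives the proof and a slower variant without Assumption 3.

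## 4 Fast exploration at the memory threshold

**Main idea.** The agent stores only transitions that contradict its model. Between contradictions, it follows a schedule determined by the model. Its position in the schedule then encodes all the places where the model has been confirmed.

**Model.** Round each transition $(z,x^+)$, where $z=(x,u)$, to a grid point $(\bar z,\bar x^+)$ of the unit cube within distance $\alpha$. Given a list $\mathcal D$ of rounded transitions, let
$$\mathcal N(\mathcal D)=\{f\in\mathcal N:\|\bar x^+-f(\bar z)\|\le4L\alpha\text{ for all }(\bar z,\bar x^+)\in\mathcal D\}.$$
Let $\hat f$ be the pointwise, coordinatewise lower median of $\mathcal N(\mathcal D)$. A transition is a *surprise* if $\|\bar x^+-\hat f(\bar z)\|>4L\alpha$. Trajectories under $\hat f$ are called *predicted*.

**Schedule.** Put $\rho_i=\Gamma^i\alpha$, so that $\rho_4=\epsilon$. Set $b_0=a_0$, and let $S_i$ be the set of predicted features of $b_0,\dots,b_i$. A plan is *$i$-admissible* if its predicted trajectory has margin $\epsilon/2$ and all its predicted features are within $\rho_3$ of $S_i$.

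Let $b_{i+1}$ be an $i$-admissible plan with a predicted feature farther than $\rho_1$ from $S_i$. If there is none, the schedule ends. Its *output* is an $i$-admissible plan that maximizes the predicted reward up to $H\epsilon/10$, or $a_0$ if no plan is admissible. All choices follow a fixed rule.

**Algorithm 2 (Storing surprises).**

1. Start with $\mathcal D$ empty.
2. Execute the plans in the schedule of $\hat f$, in order.
3. At the first surprise, finish the current execution, add that transition to $\mathcal D$, and restart step 2.
4. If the schedule ends without a surprise, repeat its output forever.

**Theorem 2.** Let Assumptions 1 and 2 hold. For every noise sequence, Algorithm 2 achieves Objective 1 over $\mathcal A_{\rm s}$, and hence over $\mathcal A_{\rm c}$. It uses $O(\epsilon^{-\kappa}\log(1/\epsilon))$ bits and time
$$(H+\Delta H)(1+\log|\mathcal N|)\,\alpha^{-d}=O(\epsilon^{-\kappa-d}).$$
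For $L=1$, both bounds are polynomial in $H$.

**Proof sketch.** Each surprise halves $\mathcal N(\mathcal D)$. Without surprises, $\hat f$ is accurate near $S_i$, so admissible plans are safe. When the schedule ends, induction along a splicing sequence shows that all of $\mathcal A_{\rm s}$ is admissible. The proof is in Appendix C.

## 5 Lower bound on the time–memory trade-off

**Theorem 3.** Fix $d,\nu,B$. There is $c>0$ such that the following holds for all $\epsilon$ and all integers $\ell\ge1$ and $4\le H\le c\,\epsilon^{1/s-1}$.

There is a family of systems that share their known data and satisfy Assumptions 1–3, with $n_x=2d+1$, $n_u=d+1$, $L=1$ and $\Delta H=2$. Suppose that, on each of them, an $M$-bit learner achieves Objective 1 over $\mathcal A_{\rm s}$ in time $T$ with probability at least $1/2$. Then
$$T\ \ge\ \left\lfloor\frac{c\,\epsilon^{-\kappa}}{\ell\,\big(M+\log T+\log\frac1\epsilon\big)\log\frac1\epsilon}\right\rfloor^{\ell}.\tag{1}$$
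If $\ell\le H-2$, the same holds for $\mathcal A_{\rm c}$.

**Proof sketch.** The input moves along a corridor of about $\epsilon^{-\kappa}$ rooms, divided into $\ell$ levels. Visiting a room safely requires its *key*, the local value of the unknown function. Keys can be learned by creeping from one room to the next. However, each step between two rooms must directly follow a visit to a prescribed room one level down.

In any time window, a learner with little memory can start from only a few places in the corridor. The prescribed rooms are scattered, so a little progress on one level forces it to cross half of the level below again. This multiplies the time at every level. The proof is in Appendix D.

**Corollary 1 (Sharp threshold).** Fix $H\ge4$ and $0<\mu<\kappa$, and let $M\le\epsilon^{-\mu}$. In the worst case,

1. Objective 1 over $\mathcal A_{\rm c}$ requires $T\ge\epsilon^{-(\kappa-\mu)(H-2)+o(1)}$;
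2. Objective 1 over $\mathcal A_{\rm s}$ requires $\log T\ge\epsilon^{-\min\{\kappa-\mu,\,\kappa/2\}+o(1)}$.

Together with Theorems 1 and 2, the first part shows that the optimal exponent of $1/\epsilon$ is $\Theta(H)$ for $0<\mu<\kappa$, and at most $\kappa+d$ for $\mu>\kappa$.

The second part clarifies the role of connectedness. With Theorem 1, it implies that $\mathcal A_{\rm s}$ can contain strictly better plans than $\mathcal A_{\rm c}$. Safe learners can thus go beyond the seed's component, but doing so in polynomial time can require $\epsilon^{-\kappa+o(1)}$ bits.

The next result shows that limited memory alone does not produce an exponent linear in $H$.

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose the learner may violate constraints while learning and is reset to $\mathbb X$ after each execution. With $O(\log(1/\epsilon))$ bits and $\epsilon^{-O(\log(2H))}$ executions, it can find a plan whose executions are all safe and collect at least $J(a)-H\epsilon$ for every $\epsilon$-safe plan $a$.

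The proof, a recursion over intermediate states, is in Appendix E.

## 6 Conclusion

A safe learner can forget almost everything and still reach the best connected policy. To avoid a worst-case exponent linear in the horizon, it needs essentially as many bits as it takes to describe the whole model. The results have three limitations.

a) Below the threshold, the exponents match in their order $\Theta(H)$, but not in the leading constant.

b) Algorithm 2 saves memory by recomputing its model and schedule. It is not computationally efficient.

c) The threshold is shown to be sharp when the unknown function depends on $d$ of $3d+2$ coordinates. For a kernel on all coordinates, we obtain the lower bound only for a smaller polynomial memory (Remark 3).

## Appendix A. Extended related works

**Safe exploration.** Certifying the neighbors of a safe point is the basic step of SafeOpt (Sui et al., 2015). GoSafeOpt (Sukhija et al., 2023) uses the Markov property to reach disconnected regions of policy parameters. The spliced set rests on the same observation.

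**Memory lower bounds.** Time–memory trade-offs are known for parity learning (Raz, 2016), convex optimization (Marsden et al., 2022) and feasibility problems (Blanchard, 2024). The last work also uses nested levels and finds a phase transition. These results concern growing dimension, whereas ours hold in fixed dimension.

The union bound over memory contents at the start of a window goes back to Borodin and Cook (1982). Recomputation costs that multiply across levels come from graph pebbling (Carlson and Savage, 1980; Lengauer and Tarjan, 1982). Dwork et al. (2005) transfer pebbling bounds to general algorithms using random labels. Our construction makes safety enforce such recomputation, within a connected policy set and up to the metric entropy of the model class.

**Algorithmic ideas.** Algorithm 1 adapts the random walk of Aleliunas et al. (1979). Algorithm 2 uses halving (Littlestone, 1988), in the median form of Roth and Roughgarden (2010), and stores only mistakes, as in Floyd and Warmuth (1995). Theorem 4 and Remark 2 adapt the recursion of Savitch (1970).

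## Appendix B. Proof for exploration with logarithmic memory

Two trajectories are *$t$-close* if corresponding states and inputs differ by at most $t$. Passing from one to the other loses at most $t$ in margin and $Ht$ in reward.

**Lemma 1.** Let $(x_h,u_h)$ be a trajectory of an $L$-Lipschitz map $f$. Suppose that $\|x_0'-x_0\|$, $\|u_h'-u_h\|$ and $\|x_{h+1}'-f(x_h',u_h')\|$ are at most $\beta$ for all $h<H$. Then the two trajectories are $\Lambda\beta$-close.

*Proof.* We have $\|x'_{h+1}-x_{h+1}\|\le L\max\{\|x'_h-x_h\|,\beta\}+\beta$. Induction gives $\|x'_h-x_h\|\le\beta\sum_{i\le h}L^i$. ∎

In particular, every execution is $\Lambda\alpha$-close to the nominal trajectory, and its score is within $2H\Lambda\alpha$ of the plan's value.

### Proof of Theorem 1

*Safety.* The plan $\bar a_0$, and every plan that has passed, has nominal margin $\epsilon/2-\Lambda\alpha$. By Lemma 1 with $\beta=4\alpha$, executing any plan within $3\alpha$ of such a plan leaves margin $\epsilon/2-5\Lambda\alpha\ge0$. Hence every execution is safe and ends in $\mathbb X$.

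*Hitting time.* Pick $a^\star\in\mathcal A_{\rm c}$ with $J(a^\star)\ge\sup_{\mathcal A_{\rm c}}J-H\epsilon/10$. Sample a path of $\epsilon$-safe plans from $a_0$ to $a^\star$ at spacing at most $\alpha$. Round the samples to $\mathcal G$ and remove loops. This gives a path from $\bar a_0$ to some $\bar a^\star$ with at most $V$ steps, each of length at most $3\alpha$. Every execution of a plan on it has margin $\epsilon-2\Lambda\alpha\ge\epsilon/2$, and so passes.

By Assumption 3, a plan $b$ passes with a probability $q(b)$ that does not depend on the past. The walk moves from $a$ to a neighbor $b\ne a$ with probability $q(b)/V$. It is therefore the random walk on a network with conductances $q(a)q(b)/V$, with loops that bring the total weight at $a$ to $q(a)$.

The commute time between two nodes equals the sum of the node weights times their effective resistance (Levin and Peres, 2017, Chapter 10). The sum is at most $V$, and our path bounds the resistance by $V^2$. By Markov's inequality, each walk hits $\bar a^\star$ with probability at least $1/2$.

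*Reward and memory.* With probability at least $1-\delta$, some walk hits $\bar a^\star$. The best score is then at least $J(a^\star)-3H\Lambda\alpha$. Every execution of the returned plan collects at least $J(a^\star)-6H\Lambda\alpha\ge\sup_{\mathcal A_{\rm c}}J-H\epsilon$. The learner stores three net plans, two scores, counters and a pass flag. ∎

**Remark 2 (Arbitrary bounded noise).** Without Assumption 3, use the following recursion. For a plan $a$ that has passed, $\mathrm{Reach}(a,b,0)$ executes $b$ if $\|a-b\|\le3\alpha$, and succeeds if $b$ passes. For $j\ge1$, $\mathrm{Reach}(a,b,j)$ tries each $a'\in\mathcal G$. It calls $\mathrm{Reach}(a,a',j-1)$ and, on success, $\mathrm{Reach}(a',b,j-1)$. It succeeds if both calls do for some $a'$.

Call $\mathrm{Reach}(\bar a_0,b,\lceil\log V\rceil)$ for all $b$. By the arguments above, this is safe and executes $\bar a^\star$. The recursion stack uses $O(\log^2V)$ bits, and there are $V^{O(\log V)}$ executions.

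## Appendix C. Proof for exploration at the memory threshold

An order statistic of $L$-Lipschitz functions is $L$-Lipschitz, and it commutes with adding a common function. Hence $\hat f$ is $L$-Lipschitz, and $f^\star-\hat f=E\circ P$ for a $2L$-Lipschitz map $E$.

**Lemma 2.** Suppose $b_0,\dots,b_i$ were executed safely and without surprise, and let $\rho\ge\rho_1$. Suppose that either the nominal or the predicted trajectory of a plan has all features within $\rho$ of $S_i$. Then the two trajectories are $0.4\Gamma\rho$-close, and both have all features within $\Gamma\rho/2$ of $S_i$.

*Proof.* Each executed transition satisfies $\|x^+-\hat f(z)\|\le6L\alpha$, so $\|E(Pz)\|\le7L\alpha$. By Lemma 1, each execution is $6L\Lambda\alpha$-close to its prediction. On $S_i$, this gives
$$\|E\|\le7L\alpha+12L^2\Lambda\alpha\le2L\rho_1.$$
Thus $\|E\|\le4L\rho$ within distance $\rho$ of $S_i$. Apply Lemma 1 with $\beta=4L\rho$, and note that $\rho+0.4\Gamma\rho\le\Gamma\rho/2$. ∎

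### Proof of Theorem 2

*Safety.* Executions of $a_0$ have margin $\epsilon-\Lambda\alpha$. Suppose $b_0,\dots,b_i$ caused no surprise. By Lemma 2, an execution of an $i$-admissible plan is within $0.4\rho_4+\Lambda\alpha\le\epsilon/2$ of its prediction. It is therefore safe and ends in $\mathbb X$.

*Time and memory.* Let $f^\circ\in\mathcal N$ be within $\alpha$ of $f^\star$. Every rounded transition satisfies $\|\bar x^+-f^\circ(\bar z)\|\le(3+L)\alpha\le4L\alpha$, so $f^\circ$ is never removed. A surprise deviates from the median by more than $4L\alpha$ in some coordinate. It therefore removes at least half of $\mathcal N(\mathcal D)$, and $|\mathcal D|\le\log|\mathcal N|$.

Each $b_i$ with $i\ge1$ contributes a feature in $[-1,1]^d$ farther than $\rho_1$ from all earlier ones. Including its output, a schedule has at most $2+\lceil2/\rho_1\rceil^d\le\alpha^{-d}$ plans. This proves the time bound. The learner stores $\mathcal D$, one pending surprise, the last rounded $z$, and counters.

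*Optimality.* Suppose the schedule ends at index $i$ without a surprise. Consider an $\epsilon$-safe plan whose nominal features are within $\rho_2$ of $S_i$.

By Lemma 2, its predicted trajectory has margin $\epsilon-0.4\rho_3\ge\epsilon/2$ and features within $\rho_3/2$ of $S_i$. So the plan is $i$-admissible. Since the schedule has ended, its predicted features are in fact within $\rho_1$ of $S_i$. Applying Lemma 2 again, its nominal features are within $\rho_2/2$ of $S_i$.

The seed has nominal features within $\rho_2/2$ of $S_i$, by Lemma 2 with $\rho=\rho_1$. Induction along a splicing sequence with $t=\rho_2/2$ now shows that the previous paragraph applies to every $a\in\mathcal A_{\rm s}$. Each execution of the output thus collects at least
$$J(a)-0.4H\rho_3-H\epsilon/10-H\epsilon/2\ \ge\ J(a)-H\epsilon.\qquad∎$$

## Appendix D. Proof of the lower bound

Constants in this appendix depend only on $d,\nu,B$. Let $w=C_0\epsilon^{1/s}$, with $C_0\ge1$ chosen below. Taking $c$ small after $C_0$ is fixed ensures that $w\le1$, $130\epsilon\le1$ and $H\epsilon<w/4$, and makes $\epsilon/w$ as small as needed. Put
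$$n=\lfloor(2w)^{-d}/\ell\rfloor,\qquad N=\ell n.$$
If $n<2$, the right side of (1) is zero for small $c$. We therefore assume $n\ge2$.

### D.1 The hard systems

**Lemma 3 (Scattering).** There is a map $\psi:[n]\to[n]$ with the following property for every $m\ge1$. If $S,S'\subseteq[n]$ are unions of at most $m$ intervals, $|S|\ge6m\log n$ and $\psi(S)\subseteq S'$, then $|S'|>n/2$.

*Proof.* Choose $\psi$ uniformly at random. There are at most $n^2$ intervals, counting the empty one, and hence at most $n^{4m}$ pairs $(S,S')$. A pair with $|S|\ge6m\log n$ and $|S'|\le n/2$ satisfies $\psi(S)\subseteq S'$ with probability at most $n^{-6m}$. Finally, $\sum_{m\ge1}n^{-2m}<1$. ∎

**Corridor.** The grid $w\mathbb Z^d\cap[0,1/2]^d$ has more than $N$ points. Traversing it row by row, in alternating directions, gives distinct points $o_0=0,o_1,\dots,o_N$ in which consecutive points are grid neighbors. We view them as a path with vertices $0,\dots,N$, where edge $e\in[N]$ joins $e-1$ to $e$.

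*Level* $j\in[\ell]$ consists of the vertices and edges with index $(j-1)n+i$, $i\in[n]$. For $j\ge2$, the edge $e=(j-1)n+i$ has a prescribed vertex
$$\phi(e)=(j-2)n+\psi(i)$$
in level $j-1$. Define rooms $R_v(t)=o_v+\mathcal B_t$ and passages $Q_e(t)=[o_{e-1},o_e]+\mathcal B_t$.

**Keys.** Let $\xi_0=0$, and let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,64\epsilon]$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/3,1/3]$, vanishes outside $(-2/3,2/3)$, and satisfies $\chi(t)+\chi(1-t)=1$ on $[0,1]$. Set
$$g(p)=\sum_{v=0}^N\xi_v\prod_{i=1}^d\chi\Big(\frac{p_i-o_{v,i}}w\Big).$$
Then $0\le g\le64\epsilon$, and $g=\xi_v$ on $R_v(w/3)$. On $Q_e(w/3)$, $g$ is a convex combination of $\xi_{e-1}$ and $\xi_e$, with weights that depend only on $p$.

The support of $g$ lies in $[-1,2]^d$, and its derivatives of order $j\le\lceil s\rceil$ are bounded by $C\epsilon w^{-j}$. Interpolation between $L^2$ and $W^{\lceil s\rceil,2}$ gives $\|g\|_{W^{s,2}}\le C'\epsilon w^{-s}$. Choose $C_0$ so that the RKHS norm is at most $B$. For small $\epsilon/w$, $g$ is also $1/2$-Lipschitz.

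**System.** The input is $u=(p,y)\in\mathcal U=[-1,1]^{d+1}$. The state is $x=(p',p'',\zeta)\in\mathbb R^{2d+1}$, with $x(0)=0$. The dynamics are
$$f^\star(x,u)=\big(p,\ p',\ y/2-g(p)\big).$$
Assumption 1 holds with $P(x,u)=p$ and $L=1$. The noise is i.i.d. and uniform on $\mathcal B_{\tilde\eta}$, with $\tilde\eta=\alpha/2$. Let $\mathcal X=\mathcal C\times[-3\epsilon,3\epsilon]$, where
$$\mathcal C=\Big[\Big(\bigcup_vR_v(\tfrac w4)\cup\bigcup_{e\le n}Q_e(\tfrac w4)\Big)\times[-1,1]^d\Big]\ \cup\ \bigcup_{e>n}\Big[Q_e(\tfrac w4)\times R_{\phi(e)}(\tfrac w4)\Big].$$
The safe set is $\mathbb X=\mathcal B_{2\epsilon}$, and the seed is the zero plan. The reward is $r(x,u)=\max\{0,\,w/4-\|p'-o_N\|\}$. Only the keys are unknown.

To steer to $(\bar p',\bar p'',\bar\zeta)\in\mathbb X$, apply $(\bar p'',0)$ and then $(\bar p',2\bar\zeta)$. The function $g$ vanishes at these inputs, and the state stays in $\mathcal B_{3\epsilon}\subseteq\mathcal X$. The final error is at most $2\tilde\eta=\alpha$ and depends only on the two new noise vectors. Hence Assumptions 2 and 3 hold.

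**Lemma 4 (The reward is attainable).** The set $\mathcal A_{\rm s}$ contains a plan of value at least $w/4$. If $\ell\le H-2$, so does $\mathcal A_{\rm c}$.

*Proof.* Consider words $(p_1,\dots,p_{H-2})$ of points on the polygonal path, and put $p_0=p_{H-1}=p_H=0$. A word is *legal* if $p_{i-1}=o_{\phi(e)}$ whenever $p_i$ lies strictly inside an edge $e>n$.

The plan with $x_0=0$ and $u_{i-1}=(p_i,2g(p_i))$ has nominal states $x_i=(p_i,p_{i-1},0)$. For a legal word it has margin $2\epsilon$. Its value is at least $w/4$ if some letter is $o_N$.

For the first claim, let $p$ run along the path in steps of length at most $t$, stopping at every vertex. While $p$ crosses edge $e$, use the word $(o_{\phi(e)},p,0,\dots,0)$, with first letter $0$ if $e\le n$. These words are legal. Each feature has either appeared earlier or is within $t$ of the previous $p$.

For the second claim, call a word *resting* if each $p_i$ is a vertex of index at most $i\cdot n$. We show by induction on $j\le\ell$ that, from any resting word, $p_j$ can be moved to any vertex of index at most $jn$. The motion is continuous, passes through legal words, changes only $p_1,\dots,p_j$, and ends in a resting word.

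It suffices to cross one edge $e\le jn$, in either direction. If $e\le n$, slide $p_j$ across it. Otherwise $j\ge2$ and $\phi(e)\le(j-1)n$. By induction, first move $p_{j-1}$ to $o_{\phi(e)}$, and then slide $p_j$. Taking $j=\ell$ connects the zero word to a word containing $o_N$. ∎

Noise moves these trajectories by at most $2\tilde\eta\le\epsilon$. The connecting path therefore also consists of robustly $\epsilon$-safe policies in the sense of Prajapat et al. (2025).

### D.2 What a learner can do in a time window

Step $k$ is *survived* if $u(k)\in\mathcal U$ and $x(k+1)\in\mathcal X$. It *visits vertex* $v$ if $p(k)\in R_v(w/3)$. It *visits edge* $e$ if $p(k)\in Q_e(w/3)$ and it visits no vertex. These regions are pairwise disjoint.

Since $2\tilde\eta\le w/12$, the definition of $\mathcal X$ gives three properties of a survived step $k$:

- **(S1)** It visits a vertex or an edge.
- **(S2)** If it visits an edge $e>n$, then $k\ge1$ and step $k-1$ visits vertex $\phi(e)$.
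- **(S3)** $|y(k)/2-g(p(k))|\le4\epsilon$.

A *window* $I$ is a set of consecutive steps in $\{0,\dots,T-1\}$. Let $G(I)$ be the subgraph of the path formed by vertex $0$, the vertices visited in $I$, and the edges visited in $I$ with their endpoints.

Build $G(I)$ in time order. A step is *fresh in $I$* if it visits a vertex or edge that has no vertex in common with the graph built so far. Only fresh steps create components, so $G(I)$ has at most one more component than there are fresh steps.

**Lemma 5 (Few components).** Let $m=\lceil M+\log T+n_x\log(1/\tilde\eta)\rceil$. With probability at least $5/8$ over the keys, the noise and the learner, the following holds. If all $T$ steps are survived, then $G(\{0,\dots,T-1\})$ is connected, and $G(I)$ has at most $m$ components for every window $I$.

*Proof.* Fix a time $k$, a memory word $\sigma$ and a state $x\in\mathcal X$. Consider an auxiliary run of the learner started from $(k,\sigma,x)$. Reveal each key only when its vertex enters the graph of this run.

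While steps are survived, (S1) shows that the history depends on the keys only through those revealed. The others remain independent and uniform. At a fresh step, $g(p)$ gives weight at least $1/2$ to an unrevealed key. Given the input and all other keys, $g(p)$ is therefore uniform on an interval of length at least $32\epsilon$. By (S3), the step is survived with conditional probability at most $1/4$. So the run survives through $j$ fresh steps with probability at most $4^{-j}$.

For $k=0$, the auxiliary run is the actual run. It survives through a fresh step with probability at most $1/4$.

For $k\ge1$, both the actual memory and the actual state may carry information about the keys. Let $\Phi_k(\sigma,x,\xi)$ be the probability, given the keys $\xi$, that the auxiliary run survives through $m$ fresh steps. We have shown that $\mathbb E_\xi\Phi_k(\sigma,x,\xi)\le4^{-m}$.

Given $\xi$, the state $x(k)$ has density at most $(2\tilde\eta)^{-n_x}$, because of the last noise vector. Also, $\mathcal X$ has volume at most $2^{n_x}$. Hence
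$$\mathbb E\big[\mathbf 1\{x(k)\in\mathcal X\}\,\Phi_k(\sigma(k),x(k),\xi)\big]\le\sum_{\sigma}\int_{\mathcal X}\frac{\mathbb E_\xi\Phi_k(\sigma,x,\xi)}{(2\tilde\eta)^{n_x}}\,dx\le2^M\tilde\eta^{-n_x}4^{-m}.$$
The left side is the probability that $x(k)\in\mathcal X$ and the actual run then survives through $m$ steps that are fresh counting from $k$. Its sum over $1\le k<T$ is at most $2^{-m}\le1/8$.

Outside these events, whose total probability is at most $3/8$, the conclusion holds. ∎

### D.3 Proof of Theorem 3

Averaged over the keys, the learner succeeds with probability at least $1/2$. Some run therefore both succeeds and satisfies Lemma 5. Fix such a run.

By Lemma 4 and $H\epsilon<w/4$, it collects positive reward by time $T$, so it visits vertex $N$. Since $G(\{0,\dots,T-1\})$ is connected, it visits every edge.

Let $A=\lceil6m\log n\rceil$ and $K=\lfloor n/(4A)\rfloor$. We show that $T\ge K^\ell$. We may assume $K\ge1$, so that $m\le A\le n/4$. Let $\tau_j$ be the least length of a window that visits $A$ distinct edges of level $j$. Cutting a window after every $A$ new edges shows that
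$$\text{a window visiting }KA\text{ distinct edges of level }j\text{ has length at least }K\tau_j.\tag{2}$$

Let $j\ge2$, and let $I$ attain $\tau_j$. By minimality, its first step visits an edge of level $j$. By (S2), the preceding step exists and visits a vertex. Add that step to obtain a window $I'$, which visits the same edges as $I$.

The graph $G(I')$ has at most $m$ components. Its level-$j$ edges therefore form at most $m$ intervals, and there are at least $A$ such edges. Its level-$(j-1)$ vertices also form at most $m$ intervals. By (S2), these vertices include $\phi(e)$ for each of those edges $e$. Lemma 3 shows that there are more than $n/2$ of them.

For each such vertex $v$, either $v$ is the smallest vertex of its component, or edge $v$ is visited. So $I$ visits more than $n/2-m\ge KA$ distinct edges of level $j-1$. By (2), $\tau_j\ge K\tau_{j-1}$. Applying (2) to the whole run gives
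$$T\ge K\tau_\ell\ge K^\ell.$$

It remains to estimate $K$. We have $n\ge(2C_0)^{-d}\epsilon^{-\kappa}/(2\ell)$ and $\log n=O(\log(1/\epsilon))$. Since $L=1$ and $H\le1/\epsilon$, also $\log(1/\tilde\eta)=O(\log(1/\epsilon))$. Substituting these bounds gives (1). ∎

### D.4 Proof of Corollary 1

For the first part, take $\ell=H-2$. If $\log T>\epsilon^{-\mu}$, the claim holds. Otherwise, the base in (1) is at least $\epsilon^{-(\kappa-\mu)+o(1)}$.

For the second part, put $\mu'=\max\{\mu,\kappa/2\}$ and $\ell=\lfloor c\,\epsilon^{\mu'-\kappa}/(6\log(1/\epsilon))\rfloor$. If $\log T>\epsilon^{-\mu'}$, the claim holds because $\mu'\ge\kappa-\mu'$. Otherwise, $M+\log T+\log(1/\epsilon)\le3\epsilon^{-\mu'}$ for small $\epsilon$. The base in (1) is then at least two, so $\log T\ge\ell$. ∎

**Remark 3 (Kernel on all coordinates).** Suppose the Matérn kernel acts on all $3d+2$ coordinates. Multiply $g$ by a fixed smooth cutoff that equals one on the unit cube, and replace $s$ by $s'=\nu+(3d+2)/2$. The derivative bounds keep their form, and the dynamics on $\mathcal X\times\mathcal U$ are as before. The same proof gives (1) for $\mathcal A_{\rm c}$, with $d/s'$ in place of $\kappa$.

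## Appendix E. Proof for learning without safety

Let $\theta=\Lambda\alpha$, $t_0=\theta$ and $t_{i+1}=Lt_i+4\theta$. Then $t_i\le t_H\le4\Lambda\theta$ for $i\le H$, and $t_H+5\theta\le\epsilon/2$. Fix a grid $\alpha$-net $\mathcal G'$ of $[-1,1]^{n_x}$.

The procedure $\mathrm{Search}(i,j,\bar x)$, with $\bar x\in\mathcal G'$, is called with a prefix $x_0,u_0,\dots,u_{i-1}$ in memory. It either returns inputs $u_i,\dots,u_{j-1}$ with a score, or fails.

- If $j=i+1$, execute the prefix followed by each $u\in\mathcal G_{\mathcal U}$, with arbitrary remaining inputs. Accept $u$ if the observed $x_j$ is within $Lt_i+2\theta$ of $\bar x$, and the constraints on $x_i$ and $u$ hold with margin $\epsilon/2$. If $j=H$, require this margin for the terminal constraint too. The score is the rounded observed reward at step $i$. Return the best accepted input.
- Otherwise, let $h=\lfloor(i+j)/2\rfloor$. For each $\bar x'\in\mathcal G'$, call $\mathrm{Search}(i,h,\bar x')$, append its output to the prefix, and call $\mathrm{Search}(h,j,\bar x)$. Return the successful concatenation with the highest total score.

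The learner runs $\mathrm{Search}(0,H,\bar x)$ for all $x_0\in\mathcal G_{\mathbb X}$ and $\bar x\in\mathcal G'$, and keeps the best result.

### Proof of Theorem 4

Fix an $\epsilon$-safe plan $a^\star$ with nominal trajectory $(x_h^\star,u_h^\star)$. Suppose the prefix ends nominally within $t_i$ of $x_i^\star$, and $\|\bar x-x_j^\star\|\le\alpha$. We claim that the call succeeds, that its output ends nominally within $t_j$ of $x_j^\star$, and that its score is at least
$$\sum_{h=i}^{j-1}\big(r(x_h^\star,u_h^\star)-t_H-2\theta\big).$$

The last input of any output was accepted. Its nominal endpoint is therefore within $Lt_{j-1}+3\theta+\alpha\le t_j$ of $x_j^\star$.

For $j=i+1$, take $u$ within $\alpha$ of $u_i^\star$. The observed next state is within $Lt_i+\theta$ of $x_j^\star$, and the observed margins are at least $\epsilon-t_H-\theta\ge\epsilon/2$. So $u$ is accepted and has the claimed score. For longer segments, take $\bar x'$ within $\alpha$ of $x_h^\star$ and apply induction to both halves. This proves the claim.

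Every step of the final plan was accepted. All its executions thus have margin $\epsilon/2-2\theta\ge0$. They collect at least its score minus $3H\theta$, which by the claim is at least $J(a^\star)-H(t_H+5\theta)\ge J(a^\star)-H\epsilon$.

The number of executions is at most
$$|\mathcal G_{\mathbb X}|\,|\mathcal G'|\,|\mathcal G_{\mathcal U}|\,(2|\mathcal G'|)^{\lceil\log H\rceil}=\epsilon^{-O(\log(2H))}.$$
Each active call stores $O(j-i)$ net points and scores, and segment lengths halve along the stack. The learner therefore stores $O(H)$ such items, each of $O(\log(1/\epsilon))$ bits. ∎
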